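# MINIMAX ESTIMATION OF THE DERIVATIVES OF COMPONENT DENSITIES FROM MIXTURES WITH DEPENDENT LABELS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study mixtures with varying mixing proportions in which the population labels are dependent within independent clusters and have a known joint law. A cluster either has bounded size and an arbitrary law, or is a sample of any size drawn without replacement from a finite mixture. For a fixed number of components with densities in a Sobolev ball of order $s>\max(d,1/2)$, we determine the minimax total $L_2$ risk for their $d$-th derivatives, up to constants that do not depend on the design. No rank condition is imposed. Wavelet linear estimators are rate optimal for independent labels, but dependence never improves the best linear rate. A nonlinear wavelet estimator attains the minimax rate for all these designs, and it can be consistent even when the proportions do not vary.

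**Key words** Derivatives of a density, wavelets, varying mixing proportions, dependent labels, sampling without replacement, minimax risk.

## 1. Introduction

In a mixture with varying mixing proportions, each object carries a hidden label naming one of $M$ populations, and the measurement on an object with label $k$ has density $h_k$. The label probabilities are known and change from object to object. Maiboroda [12] estimated the component distributions by weighted empirical measures. Pokhyl'ko [15] obtained wavelet estimators of the densities, and Prakasa Rao [16] bounded the risk of wavelet linear estimators of their derivatives. These results concern independent objects and require a nonsingular Gram matrix of the proportions.

Labels are often dependent in a known way. Genotypes of relatives follow Mendel's laws, and repeated measurements on a subject share one label. Objects taken from a district or a batch of known composition are drawn without replacement. A linear estimator has the same expectation in these situations as it has under independence. We ask how accurately the components can be recovered when the whole law of the labels is used.

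Several neighbouring problems have been studied. Autin and Pouet [2] treated minimax testing with varying weights. For groups sharing a label, identifiability and consistency up to relabelling were obtained in [20] and [17]. Minimax rates are known for two-state hidden Markov models under separation conditions (Abraham *et al.* [1]) and for i.i.d. groups with unknown proportions under an anchor condition (Fan *et al.* [6]). Han and Niles-Weed [8] bounded the divergence between a noisy sample without replacement and its i.i.d. counterpart. In learning from label proportions, Oliveira and Saporito [14] use a comparison of this kind when the extra information in exact counts is small, and Ma *et al.* [11] train classifiers by matching higher moments. We know of no earlier determination of the minimax risk for the designs considered here.

We allow any collection of independent clusters of two types: clusters of bounded size with arbitrary known label laws, and samples of arbitrary size from urns of known composition. The number $M$ is fixed, and the densities lie in a Sobolev ball on $[0,1]$ of order $s>\max(d,1/2)$. Our main result, Theorem 6.1, states that the minimax mean integrated squared error for the $d$-th derivatives, summed over the components, has the order

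$$\left(\alpha+\beta^{1-d/s}\right)^2 .$$

Here $\alpha$ and $\beta$ are the values of two explicit extremal problems in $2M$ and $M$ real variables. The statement is nonasymptotic, uniform over designs, and has no logarithmic gap.

Section 7 evaluates this formula. The linear method of [15, 16] is rate optimal for independent labels, and is rate optimal among linear methods for all our designs. Under dependence it can be far from optimal. Suppose, for example, that $G$ groups of size $n\ge 2M-1$ are completely observed and all have the same fixed proportions, with distinct subset sums. Then no linear estimator is uniformly consistent, while the minimax rate for the densities is $\min\{1,(n^{2M-3}/G)^{1/(4M-2)}\}$. Other label laws give the rate $G^{-(s-d)/(2ms+1)}$ for each odd $m$.

Our estimator first finds a subspace and then matches moments in it. This plan comes from the work of Doss *et al.* [4] on Gaussian mixtures; see also [1, 21]. The lower bound uses expansions in elementary symmetric polynomials, as in Roos [18] and [8]. The main difficulty is to make both arguments sharp for heterogeneous clusters and for urns of unbounded size.

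## 2. Preliminaries on Wavelets and Sobolev Spaces

Fix integers $M\ge2$, $m_0\ge1$, $d\ge0$ and real numbers $s>\max(d,1/2)$, $L>1$. Take the orthonormal wavelet basis of Cohen *et al.* [3] on $[0,1]$, with regularity greater than $s$ and coarsest level $j_0$. Unless stated otherwise, the positive constants $c$, $C$ and those in $\asymp$ depend only on these data.

If $f$ has scaling coefficients $a_i$ and wavelet coefficients $b_{ji}$, put

$$\|f\|_{(s)}^2=\sum_i a_i^2+\sum_{j\ge j_0}2^{2js}\sum_i b_{ji}^2 .$$

This Hilbert norm is equivalent to the Sobolev norm of order $s$, and $\|1\|_{(s)}=1$. Let $\mathcal F$ be the class of probability densities with $\|f\|_{(s)}\le L$. Let $V_J$ be the approximation space of dimension $K=2^J$, and $P_J$ the projection onto it. We use the following standard inequalities (cf. [7], Chapter 4):

$$\|u\|_\infty\le C\sqrt K\,\|u\|_2,\qquad \|u\|_{(s)}\le K^s\|u\|_2\qquad(u\in V_J),\tag{2.1}$$

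$$\|f-P_Jf\|_2\le K^{-s}\|f\|_{(s)},\qquad \|f\|_\infty\le C\|f\|_{(s)},\tag{2.2}$$

$$\|f^{(d)}\|_2\le C\|f\|_2^{1-d/s}\|f\|_{(s)}^{d/s}.\tag{2.3}$$

For vectors, $|\cdot|$ is the maximum norm and $\|\cdot\|$ the Euclidean norm. If a centred random vector $\xi$ has a covariance matrix of operator norm at most $v$, and $\Pi$ is a fixed orthogonal projection, then

$$E\|\Pi\xi\|^2\le v\operatorname{rank}\Pi.\tag{2.4}$$

If $z_1,\dots,z_m$ are drawn without replacement from a list with mean zero and entries bounded by $2L$, then Hoeffding's inequality [10] gives

$$E|z_1+\dots+z_m|^q\le(Cqm)^{q/2},\qquad q\ge2.\tag{2.5}$$

Finally, let $e_r$ and $p_r$ denote the $r$-th elementary symmetric polynomial and power sum of a list. Newton's identities say that

$$e_r\ \text{ is the coefficient of } z^r \text{ in }\ \exp\Big(\sum_{i=1}^r(-1)^{i-1}p_iz^i/i\Big).\tag{2.6}$$

Thus $(e_1,\dots,e_r)$ and $(p_1,\dots,p_r)$ are polynomial functions of each other, and the polynomials do not depend on the length of the list.

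## 3. Designs and Their Moment Functions

The sample consists of independent clusters $g=1,\dots,G$. Cluster $g$ has $m_g$ objects, whose unobserved labels $I_{gj}\in\{1,\dots,M\}$ have a known joint law. Given the labels, the observations $X_{gj}$ are independent, with densities $h_{I_{gj}}$. Each cluster is of one of two types.

**(S)** A *small cluster* has $m_g\le m_0$ and an arbitrary label law.

**(U)** In an *urn cluster*, the labels are $m_g$ draws without replacement from an urn containing $n_{gk}\ge0$ objects of population $k$. We write $n_g=\sum_kn_{gk}$, $w_{gk}=n_{gk}/n_g$ and $\tau_g=\sqrt{m_g}/n_g$. The only restriction is $1\le m_g\le n_g$.

A cluster of both types may be assigned to either. The collection of label laws is the *design*. The model of [16] is the case where every $m_g$ equals one. The minimax risk is

$$\mathcal R=\inf_{\hat f_1,\dots,\hat f_M}\ \sup_{h_1,\dots,h_M\in\mathcal F}\ \sum_{k=1}^ME\|\hat f_k-h_k^{(d)}\|_2^2 .$$

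**Definition 3.1.** Let $\theta\in\mathbb R^M$. The *moment functions* of a small cluster are

$$\mu_{g,A}(\theta)=E\prod_{j\in A}\theta_{I_{gj}},\qquad\emptyset\ne A\subset\{1,\dots,m_g\},$$

and those of an urn cluster are

$$\mu_{g,r}(\theta)=\tau_g^r\sum_kn_{gk}\theta_k^r,\qquad1\le r\le\min(m_g,2M-1).$$

They are homogeneous polynomials of degree at most $R=\max(m_0,2M-1)$. Let $\mu_r(\theta)$ be the vector of all those of degree $r$, and put

$$D(\theta,\theta')^2=\sum_{r=1}^R\|\mu_r(\theta)-\mu_r(\theta')\|^2 .$$

**Definition 3.2.** Set $\rho=\alpha+\beta^{1-d/s}$, where

$$\alpha=\sup\left\{\frac{|\theta-\theta'|}{(|\theta|\vee|\theta'|)^{d/s}}:\ 0<|\theta|\vee|\theta'|\le1,\ D(\theta,\theta')\le1\right\},$$

$$\beta=\max\left\{|\theta|:\ |\theta|\le1,\ |\theta|^{1/s}D(\theta,0)^2\le1\right\}.$$

The number $\alpha$ measures the difficulty of apportioning a perturbation of known shape among the populations. The number $\beta>0$ measures the difficulty of learning the shape.

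By homogeneity,

$$D(t\theta,t\theta')\le tD(\theta,\theta'),\qquad0\le t\le1.\tag{3.1}$$

Since $\tau_g\le1$ and $\tau_g^2n_g\le1$, we also have

$$|\mu_r(\theta)|\le|\theta|^r\quad(r\ge2),\qquad|\mu_{g,r}(\theta)|\le\mu_{g,2}(\theta)\quad(r\ge2,\ |\theta|\le1).\tag{3.2}$$

## 4. Estimation of the $d$-th Derivatives of the Component Densities

The estimator uses three subsamples. Some care is needed in forming them, because a single cluster may carry information that no other cluster has.

**Lemma 4.1.** *One can form three disjoint subsamples, each with a design of the above kind, so that the third is independent of the first two and the following holds. If $D_i$ and $\mu^{(i)}_r$ refer to subsample $i$, then for $|\theta|,|\theta'|\le1$,*

$$D(\theta,\theta')^2\le C\left(D_1(\theta,\theta')^2+1\right),\tag{4.1}$$

$$\|\mu_1(\theta)\|^2\le C\left(\|\mu_1^{(2)}(\theta)\|^2+|\theta|^2\right),\tag{4.2}$$

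$$D(\theta,\theta')^2\le C\left(D_3(\theta,\theta')^2+\|\mu_1(\theta-\theta')\|^2+1\right).\tag{4.3}$$

**Proof.** We use a standard rounding argument. Let $q_g(\theta,\theta')$ be the contribution of cluster $g$ to $D^2$. These polynomials lie in a space of dimension $p\le C$. Consider the nonempty polytope

$$x_{gi}\ge0,\qquad\sum_{i=1}^3x_{gi}=1,\qquad\sum_gx_{gi}q_g=D^2/3\quad(i=1,2,3).$$

Comparing quadratic terms shows that the last identity also holds for the contributions of degree one alone. A vertex has at most $G+3p$ nonzero coordinates. At a vertex, therefore, all but at most $3p$ clusters have $x_{gi}=1$ for some $i$. Assign each such cluster to subsample $i$.

From each remaining urn cluster with $m_g\ge2$, give $\lfloor m_g/2\rfloor$ objects to the first subsample and another $\lfloor m_g/2\rfloor$ to the second. Each part is an urn cluster and retains at least a third of the contribution of degree one. The other moment functions of the remaining clusters are at most $C$ in number, and each is bounded by $|\theta|$ when $|\theta|\le1$. The three inequalities follow. □

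Let $\beta_0$ be a small constant, fixed in Lemma 5.2. If $\beta>\beta_0$, take $\hat h_k\equiv1$. Otherwise choose $K=2^J$ with $\beta^{-1/s}\le K<2\beta^{-1/s}$. For small $\beta_0$ we have $J\ge j_0$ and $K>M$. All minimizers below exist by compactness and are chosen measurably.

For $u\in V_J$, define $Y_{g,A}(u)=\prod_{j\in A}u(X_{gj})$ in a small cluster. In an urn cluster define

$$Y_{g,1}(u)=\frac1{\sqrt{m_g}}\sum_ju(X_{gj}),\qquad Y_{g,2}(u)=-\frac{n_g-1}{n_g(m_g-1)}\sum_{i\ne j}u(X_{gi})u(X_{gj}),$$

the latter only if $m_g\ge2$. Let $Y_r(u)$ be the vector of the statistics of degree $r$.

**Step 1: a subspace.** This step uses the first subsample. Here and in Lemmas 5.1 and 5.2, $\mu_r$ denotes its moment functions with the urn coordinates of degree greater than two deleted. Let $\mathcal L_r$ be the span of $\{\mu_r(\theta):\theta\in\mathbb R^M\}$, which has dimension at most $C$. Put

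$$\mathcal N_1(b)=\sqrt K\|b\|,\qquad\mathcal N_r(b)=\sqrt K\|b\|+K^{1+r/2}|b|\quad(r\ge2),$$

$$\mathcal N_r^*(y)=\sup\{\langle b,y\rangle:b\in\mathcal L_r,\ \mathcal N_r(b)\le1\},\qquad T(u)=\max_r\mathcal N_r^*(Y_r(u))^{1/r}.$$

Choose an $M$-dimensional subspace $S\subset V_J$ that minimizes

$$\sup\{T(u):u\in V_J,\ u\perp S,\ \|u\|_2=1\}.$$

Take a basis $u_1,\dots,u_M$ of $S$ that is orthonormal in $L_2$ and orthogonal for $\|\cdot\|_{(s)}$. The next two steps are carried out for each $u$ in this basis, with $\nu=\|u\|_{(s)}\ge1$.

**Step 2: centring.** Using the second subsample, let $\tilde\theta$ minimize $\|Y_1(u)-\mu_1^{(2)}(\vartheta)\|$ over $|\vartheta|\le L$. For an urn cluster put $t_g=\sum_kw_{gk}\tilde\theta_k$.

**Step 3: moment matching.** This step uses the third subsample. In a small cluster let $U_{g,A}=Y_{g,A}(u)$ and $F_{g,A}=\mu_{g,A}$. In an urn cluster, for $1\le r\le\min(m_g,2M-1)$, let

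$$U_{g,r}=\tau_g^r\binom{n_g}r\binom{m_g}r^{-1}e_r\big(u(X_{g1})-t_g,\dots,u(X_{gm_g})-t_g\big).$$

Let $F_{g,r}(\vartheta)$ be $e_r$ of the list in which $\tau_g(\vartheta_k-t_g)$ occurs $n_{gk}$ times.

Collect the coordinates of degree $r$ into $U_r$ and $F_r$. Let $\Pi_r$ be the projection onto the span of $\{F_r(\vartheta):\vartheta\in\mathbb R^M\}$. Its rank is at most $C$, since $F_r$ is a polynomial map of degree at most $r$. With $\mu_1$ referring to the full design, let $\hat\theta(u)$ minimize

$$\Psi(\vartheta)=\max\Big\{1,\ \nu|\vartheta|,\ \|\mu_1(\vartheta-\tilde\theta)\|,\ \max_r\|\Pi_r(U_r-F_r(\vartheta))\|^{1/r}\Big\}.$$

Finally set

$$\hat h_k=\sum_{i=1}^M\hat\theta_k(u_i)\,u_i,\tag{4.4}$$

and estimate $h_k^{(d)}$ by $\hat h_k^{(d)}$.

## 5. Properties of the Estimator

Let $h_1,\dots,h_M\in\mathcal F$ and write $\theta(u)=(\langle h_k,u\rangle)_{k\le M}$. For a unit vector $u\in V_J$, (2.1) and (2.2) give

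$$|\theta(u)|\le L,\qquad\int u^2h_k\le C,\qquad\|u\|_\infty\le C\sqrt K.\tag{5.1}$$

In an urn cluster, drop the index $g$ from $m_g$ and $n_g$, and put $\theta=\theta(u)$, $\bar\theta=\sum_kw_{gk}\theta_k$ and $y_j=u(X_{gj})-\bar\theta$. For $i\ne j$,

$$Ey_iy_j=-\frac1{n-1}\sum_kw_{gk}(\theta_k-\bar\theta)^2\le0.\tag{5.2}$$

Hence $W_g=-\frac{n-1}{n(m-1)}\sum_{i\ne j}y_iy_j$ has mean $\mu_{g,2}-\mu_{g,1}^2/n$. Put $\xi_{g,1}=Y_{g,1}-\mu_{g,1}$ and $\xi_{g,2}=W_g-EW_g$. Expanding the products gives

$$Y_{g,2}=\mu_{g,2}+\xi_{g,2}-\left[\mu_{g,1}^2+2(1-1/n)\mu_{g,1}\xi_{g,1}\right].\tag{5.3}$$

In small clusters put $\xi_{g,A}=Y_{g,A}-\mu_{g,A}$. The resulting vector $\xi_r(u)$ is centred and is a homogeneous polynomial of degree $r$ in $u$.

To handle the last term in (5.3), consider the vectors whose coordinate $(g,1)$ is $(1-1/n_g)b_{g,2}\mu_{g,1}(\vartheta)$ for urn clusters with $m_g\ge2$, and whose other coordinates vanish. Let $\Pi'$ project onto their span as $b$ ranges over $\mathcal L_2$ and $\vartheta$ over $\mathbb R^M$. Its rank is at most $C$.

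**Lemma 5.1.** *With suprema over the unit sphere of $V_J$, let*

$$\Lambda_0=\max\Big\{1,\ K^{-1/2}\sup_u\|\Pi'\xi_1(u)\|,\ \max_r\sup_u\mathcal N_r^*(\xi_r(u))^{1/r}\Big\}.$$

*Then $E\Lambda_0^2\le C$.*

**Proof.** The covariance matrix of $\xi_1(u)$ is block diagonal, with blocks of bounded size. By (5.1) and (5.2), its norm is at most $C$. Summing (2.4) over an orthonormal basis of $V_J$ gives $E\sup_u\|\Pi\xi_1(u)\|^2\le CK$ for every fixed projection $\Pi$ of bounded rank. This settles both terms involving $\xi_1$.

For $r\ge2$, we claim that each coordinate $\xi$ of $\xi_r(u)$ satisfies

$$E|\xi|^q\le q!\,C^qK^{r(q-2)/2},\qquad q=2,3,\dots\tag{5.4}$$

In a small cluster this follows from $E\xi^2\le C$ and $|\xi|\le CK^{r/2}$.

In an urn cluster, let $Z_A=m^{-1/2}\sum_{j\in A}y_j$. Then $m^{-1}\sum_{i\ne j}y_iy_j$ is four times the average of $Z_AZ_{A^c}$ over all subsets $A$. Write

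$$Z_A=z_A+m^{-1/2}\sum_{j\in A}\varepsilon_j,\qquad\varepsilon_j=u(X_{gj})-\theta_{I_{gj}}.$$

The variable $z_A$ depends only on the labels, and $E|z_A|^q\le(Cq)^{q/2}$ by (2.5). Given the labels, the $\varepsilon_j$ are independent and centred. By symmetrization and Khintchine's inequality, the conditional $q$-th absolute moment of the second term is at most

$$(Cq)^{q/2}E\Big[\Big(m^{-1}\sum_j\varepsilon_j^2\Big)^{q/2}\,\Big|\,I\Big]\le(Cq)^{q/2}K^{q/2-1}.$$

Since $Z_A$ and $Z_{A^c}$ are conditionally independent, the Cauchy–Schwarz inequality over the labels gives $E|Z_AZ_{A^c}|^q\le(Cq)^qK^{q-2}$. This proves (5.4).

Bernstein's inequality, applied to the independent clusters, now gives

$$P\Big(|\langle b,\xi_r(u)\rangle|>C\big(\sqrt x\,\|b\|+xK^{r/2}|b|\big)\Big)\le2e^{-x}$$

for fixed $b$ and $u$. By polarization, the supremum of the modulus of a homogeneous polynomial of degree $r$ on the sphere is at most twice its maximum on a fixed net of $e^{CK}$ points. Hence $E\sup_u|\langle b,\xi_r(u)\rangle|\le C\mathcal N_r(b)$.

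By Auerbach's lemma, $(\mathcal L_r,\mathcal N_r)$ has a basis of unit vectors in which all points of the unit ball have coordinates in $[-1,1]$. Summing over this basis gives $E\sup_u\mathcal N_r^*(\xi_r(u))\le C$. This suffices because $2/r\le1$. □

**Lemma 5.2.** *If $\beta_0$ is small enough and $P_S$ is the $L_2$ projection onto $S$, then*

$$\|h_k-P_Sh_k\|_2\le C\Lambda_0\beta,\qquad\|P_Sh_k\|_{(s)}\le C\Lambda_0,\qquad1\le k\le M.$$

**Proof.** Consider an $M$-dimensional subspace containing $P_Jh_1,\dots,P_Jh_M$. On its orthogonal complement in $V_J$ we have $\theta(u)=0$, and so $Y_r(u)=\xi_r(u)$. By the choice of $S$, it follows that $T(u)\le\Lambda_0$ for every unit $u\in V_J$ orthogonal to $S$.

Fix such a $u$ and let $\theta=\theta(u)$. The terms of degree one give $\|\mu_1(\theta)\|\le2\sqrt K\Lambda_0$. The inner product of $b\in\mathcal L_2$ with the vector of brackets in (5.3) is therefore bounded in modulus by

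$$|b|\,\|\mu_1(\theta)\|^2+2|b|\,\|\mu_1(\theta)\|\,\|\Pi'\xi_1(u)\|\le8K\Lambda_0^2|b|\le8\Lambda_0^2\mathcal N_2(b).$$

Thus $\mathcal N_r^*(\mu_r(\theta))\le10\Lambda_0^r$ for every $r$.

Suppose that $|\theta|>2a\Lambda_0\beta$ for a constant $a\ge1$, and put $\vartheta=2\beta\theta/|\theta|$. By homogeneity, $b=\mu_r(\vartheta)$ satisfies $\mathcal N_r^*(b)\le10/a$. Consequently, by (3.2),

$$\|b\|^2\le\frac{10}a\mathcal N_r(b)\le\frac{10}a\left(\sqrt K\|b\|+K(2\beta\sqrt K)^r\right).$$

Since $s>1/2$, we have $\beta\sqrt K\le\sqrt2$, and hence $\|b\|^2\le CK/a$. The deleted urn coordinates are controlled by the second part of (3.2). By (4.1),

$$|\vartheta|^{1/s}D(\vartheta,0)^2\le C\beta^{1/s}(K/a+1)\le C(1/a+\beta_0^{1/s}).$$

Choose $a$ large and $\beta_0\le1/2$ small so that the right side is at most one. As $|\vartheta|=2\beta\le1$, this contradicts the definition of $\beta$.

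We have proved $\|P_Jh_k-P_Sh_k\|_2\le2a\Lambda_0\beta$. Both assertions follow from (2.1) and (2.2). □

From now on, $u$ is one of $u_1,\dots,u_M$, $\theta=\theta(u)$ and $\Lambda=\Psi(\theta)$.

**Lemma 5.3.** *We have $E\Lambda^2\le C$.*

**Proof.** The two orthogonality properties of the basis give

$$\nu|\theta|\le\max_k\|P_Sh_k\|_{(s)}\le C\Lambda_0 .$$

Next let $\Delta=\|\mu_1(\theta-\tilde\theta)\|$. The first two subsamples may be dependent, so we separate the two sources of noise in the second one:

$$Y_1(u)-\mu_1^{(2)}(\theta)=\sum_k\theta_k\zeta_k+\varepsilon .$$

Here $\zeta_k$ is obtained from $Y_1$ by replacing $u(X_{gj})$ with $1\{I_{gj}=k\}-P(I_{gj}=k)$. The vector $\varepsilon$ is obtained by replacing it with $u(X_{gj})-\theta_{I_{gj}}$.

The $\zeta_k$ do not involve $u$ and have covariance matrices of bounded norm. Given the first subsample and all labels, $\varepsilon$ has independent centred coordinates of bounded variance. Let $\Pi$ project onto the range of $\mu_1^{(2)}$. Projection onto a convex set is a contraction, so

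$$\|\mu_1^{(2)}(\tilde\theta-\theta)\|\le L\sum_k\|\Pi\zeta_k\|+\|\Pi\varepsilon\|.$$

By (2.4) and the homogeneous inequality (4.2), $E\Delta^2\le C$.

Now condition on the first two subsamples. Then $EU_r=F_r(\theta)$. We claim that every coordinate of $U_r$ has second moment at most $C(1+\Delta^2)^r$. For small clusters this follows from (5.1).

In an urn cluster write $u(X_{gj})-t_g=z_j+\varepsilon_j$, where $z_j=\theta_{I_{gj}}-t_g$. Given the labels, the terms of

$$e_r(z+\varepsilon)=\sum_{|A|\le r}e_{r-|A|}(z_{A^c})\prod_{j\in A}\varepsilon_j$$

are orthogonal. Put $H=|\sum_jz_j|+\sqrt m$. As $|z_j|\le2L$, we have $|p_i(z_{A^c})|\le CH^i$ for $1\le i\le r$, and thus $|e_i(z_{A^c})|\le CH^i$ by (2.6). The second moment given the labels is therefore at most

$$C\sum_{i=0}^rm^iH^{2(r-i)}\le CH^{2r}.$$

The mean of $\sum_jz_j$ is $\sqrt m\,\mu_{g,1}(\theta-\tilde\theta)$. Hence $EH^{2r}\le Cm^r(1+\Delta^2)^r$ by (2.5). The factor in front of $e_r$ in $U_{g,r}$ is at most $Cm^{-r/2}$, which proves the claim.

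The covariance matrix of $U_r$ has diagonal blocks of bounded size. By (2.4) and Jensen's inequality, the conditional mean of $\|\Pi_r(U_r-F_r(\theta))\|^{2/r}$ is at most $C(1+\Delta^2)$. Taking expectations completes the proof. □

**Lemma 5.4.** *We have $|\hat\theta(u)-\theta|\le C\Lambda\alpha\nu^{-d/s}$.*

**Proof.** Write $\hat\theta=\hat\theta(u)$. Since $\Psi(\hat\theta)\le\Psi(\theta)=\Lambda$,

$$|\theta|\vee|\hat\theta|\le\Lambda/\nu,\qquad\|\mu_1(\hat\theta-\theta)\|\le2\Lambda,\qquad\|F_r(\hat\theta)-F_r(\theta)\|\le2\Lambda^r.\tag{5.5}$$

In an urn cluster let $\pi_{g,r}(\vartheta)=\tau_g^r\sum_kn_{gk}(\vartheta_k-t_g)^r$. At both $\vartheta=\theta$ and $\vartheta=\hat\theta$,

$$|\pi_{g,1}|=|\mu_{g,1}(\vartheta-\tilde\theta)|\le\Lambda,\qquad|\pi_{g,r}|\le(\Lambda+L)^r\quad(r\ge2).$$

The numbers $\pi_{g,r}/\Lambda^r$ and $F_{g,r}/\Lambda^r$ are the power sums and elementary symmetric polynomials of one list. The former are bounded, so by (2.6) the latter are too. Polynomials are Lipschitz on bounded sets, and hence

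$$\Lambda^{-r}|\pi_{g,r}(\hat\theta)-\pi_{g,r}(\theta)|\le C\sum_{i=1}^r\Lambda^{-i}|F_{g,i}(\hat\theta)-F_{g,i}(\theta)|.$$

The same bound holds with $\mu_{g,r}$ on the left. Indeed,

$$\mu_{g,r}=\sum_{i=0}^r\binom ri(\tau_gt_g)^{r-i}\pi_{g,i},$$

where $\pi_{g,0}$ is constant, $|\tau_gt_g|\le L$ and $\Lambda\ge1$.

Squaring, summing over clusters and using (5.5), we get $D_3(\hat\theta/\Lambda,\theta/\Lambda)\le C$. By (4.3), $D(\hat\theta/\Lambda,\theta/\Lambda)\le C_1$ for a constant $C_1\ge1$. By (3.1), the vectors $\hat\theta/(C_1\Lambda)$ and $\theta/(C_1\Lambda)$ are at $D$-distance at most one. Their norms are at most $1/\nu$, and the definition of $\alpha$ gives the result. □

**Theorem 5.1.** *For every design of Section 3 and all $h_1,\dots,h_M\in\mathcal F$, the estimator of Section 4 satisfies*

$$\sum_{k=1}^ME\|\hat h_k^{(d)}-h_k^{(d)}\|_2^2\le C\rho^2 .$$

**Proof.** If $\beta>\beta_0$, the risk is bounded and $\rho\ge c$. Otherwise, Lemma 5.2 and (2.3) give

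$$\|(h_k-P_Sh_k)^{(d)}\|_2\le C\Lambda_0\beta^{1-d/s}.$$

Let $\Lambda_i$ and $\nu_i$ correspond to $u_i$. By (2.3), $\|u_i^{(d)}\|_2\le C\nu_i^{d/s}$. Lemma 5.4 then gives

$$\|(\hat h_k-P_Sh_k)^{(d)}\|_2\le C\alpha\sum_{i=1}^M\Lambda_i .$$

Now apply Lemmas 5.1 and 5.3. □

## 6. The Minimax Risk

For the lower bound we replace the populations by coins. Let $\kappa\in(0,1/2]$ be a small constant depending on $M$. For $|\theta|\le1$, let $\mathbb P_\theta$ be the law of the sample when an object with label $k$ yields a $\pm1$ variable of mean $\kappa\theta_k$.

**Lemma 6.1.** *Suppose that the design is a single urn cluster, that $|\theta|,|\theta'|\le1$ and that $|\mu_1(\theta-\theta')|\le1$. If $\kappa$ is small enough, then*

$$\chi^2(\mathbb P_{\theta'}\|\mathbb P_\theta)\le CD(\theta,\theta')^2 .$$

**Proof.** Drop the index $g$. Put $\delta=D(\theta,\theta')$ and $\bar\theta=\sum_kw_k\theta_k$. Let $b$ and $b'$ be the lists of length $n$ in which $\theta_k-\bar\theta$ and $\theta'_k-\bar\theta$, respectively, occur $n_k$ times. Their entries lie in $[-2,2]$, and

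$$p_1(b)=0,\qquad|p_1(b')|\le1/\tau .$$

Let $\mathbb Q$ be the law of independent signs $x_j$ of mean $\kappa\bar\theta$, and let $\eta_j$ be $x_j$ standardized under $\mathbb Q$. Put $\gamma=\kappa(1-\kappa^2\bar\theta^2)^{-1/2}\le2\kappa$. A coin of mean $\kappa(\bar\theta+b_i)$ has relative density $1+\gamma b_i\eta_j$. Averaging over the draws,

$$f:=\frac{d\mathbb P_\theta}{d\mathbb Q}=\sum_{r=0}^m\gamma^r\binom nr^{-1}e_r(b)\,e_r(\eta_1,\dots,\eta_m).\tag{6.1}$$

The same formula with $b'$ gives $f'=d\mathbb P_{\theta'}/d\mathbb Q$. With norms taken under $\mathbb Q$,

$$\chi^2(\mathbb P_{\theta'}\|\mathbb P_\theta)\le\|f-f'\|_4^2\,\|1/f\|_2 .\tag{6.2}$$

*The first factor.* Let $\Delta_i=\sum_kn_k(\theta_k^i-\theta_k'^{\,i})$. Then $\Delta_0=0$ and $|\Delta_i|\le\delta\tau^{-i}$ for $i\le\min(m,2M-1)$. The sequence $\Delta_i$ satisfies the linear recurrence with characteristic polynomial $\prod_k(z-\theta_k)(z-\theta_k')$. Thus $|\Delta_i|\le4^M\max_{j<i}|\Delta_j|$ for $i\ge2M$. Induction and the binomial formula give

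$$|p_i(b)-p_i(b')|\le B^i\delta\,\tau^{-\min(i,2M-1)},\qquad i\le m,\quad B=2\cdot4^M.\tag{6.3}$$

Fix $1\le r\le m$, and let $\ell(z)$ and $\ell_*(z)$ be the exponents in (2.6) for $b$ and $b'$. Take $|z|=\tau\sqrt r/(2B)$, and note that $\tau\sqrt r\le1$. Both exponents are bounded in modulus by

$$|z|/\tau+n\sum_{i\ge2}(2|z|)^i\le2r .$$

By (6.3), $|\ell(z)-\ell_*(z)|\le\delta r^M$. Cauchy's estimate for $e^\ell-e^{\ell_*}$ gives

$$|e_r(b)-e_r(b')|\le C^r\delta(\tau\sqrt r)^{-r}.$$

Both values of each $\eta_j$ have probability at least $1/4$. For such variables, hypercontractivity ([13], Chapter 10) bounds the $L_4$ norm of a multilinear polynomial of degree $r$ by $3^r$ times its $L_2$ norm. Hence

$$\binom nr^{-1}\|e_r(\eta)\|_4\le3^r\binom nr^{-1}\binom mr^{1/2}\le(3\sqrt e\,\tau\sqrt r)^r .$$

Substitution in (6.1) yields $\|f-f'\|_4\le\delta\sum_{r\ge1}(C\kappa)^r\le\delta$ for small $\kappa$.

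*The second factor.* For $m<n$, the density $f$ is a conditional expectation of the density for $m=n$. By Jensen's inequality we may therefore assume $m=n$. Then $f=\operatorname{per}(A)/n!$, where $A_{ij}=1+\gamma b_i\eta_j$. For small $\kappa$, all entries are at least $1/2$.

By Sinkhorn's scaling theorem, $A_{ij}=r_iO_{ij}c_j$ with $r_i,c_j>0$ and $O$ doubly stochastic. The van der Waerden inequality, proved by Egorychev [5] and Falikman, states that $\operatorname{per}(O)\ge n!/n^n$. For any positive doubly stochastic matrix $Z$, we have $\sum Z_{ij}\log(O_{ij}/Z_{ij})\le0$. Together these facts give

$$\log f\ge\sum_{i,j}Z_{ij}\log\frac{A_{ij}}{nZ_{ij}}.$$

Take $nZ_{ij}=1+\gamma b_i(\eta_j-\bar\eta)$, where $\bar\eta$ is the average of the $\eta_j$. This matrix is positive for small $\kappa$, and it is doubly stochastic because $\sum_ib_i=0$. The inequality $y\log(x/y)\ge(x-y)-(x-y)^2/x$ now gives

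$$\log f\ge\frac1n\sum_{i,j}\left(\gamma b_i\bar\eta-2\gamma^2b_i^2\bar\eta^2\right)\ge-8\gamma^2n\bar\eta^2 .$$

Under $\mathbb Q$, $\sqrt n\,\bar\eta$ is sub-Gaussian with an absolute constant. Hence $\|1/f\|_2\le C$ for small $\kappa$, and (6.2) proves the lemma. □

**Lemma 6.2.** *For every design of Section 3 and $|\theta|,|\theta'|\le1$, the Kullback–Leibler divergence satisfies*

$$\mathrm{KL}(\mathbb P_{\theta'}\|\mathbb P_\theta)\le CD(\theta,\theta')^2\quad\text{if }D(\theta,\theta')\le1,\tag{6.4}$$

$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le CD(\theta,0)^2 .\tag{6.5}$$

**Proof.** Both sides add over clusters, so we consider one cluster. For a small cluster,

$$\frac{d\mathbb P_\theta}{d\mathbb P_0}=1+\sum_{A\neq\emptyset}\kappa^{|A|}\mu_{g,A}(\theta)\prod_{j\in A}x_j\ge2^{-m_0}.$$

Parseval's identity and $\mathrm{KL}\le\chi^2$ give both assertions.

For an urn cluster, (6.4) follows from Lemma 6.1. To prove (6.5), note that $\mathbb Q=\mathbb P_{(\bar\theta,\dots,\bar\theta)}$ is the product of the marginals of $\mathbb P_\theta$. Therefore

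$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)=\mathrm{KL}(\mathbb P_\theta\|\mathbb Q)+\mathrm{KL}(\mathbb Q\|\mathbb P_0).$$

The last term is at most $m\bar\theta^2=\mu_{g,1}(\theta)^2$. The first vanishes if $m=1$. Otherwise it is at most $C\mu_{g,2}(\theta)^2$, by Lemma 6.1, (3.2) and $\bar\theta^2\le\sum_kw_{gk}\theta_k^2$. □

**Theorem 6.1.** *Let $s>\max(d,1/2)$ and $L>1$. For every design consisting of independent clusters of types (S) and (U),*

$$c\left(\alpha+\beta^{1-d/s}\right)^2\le\mathcal R\le C\left(\alpha+\beta^{1-d/s}\right)^2 .$$

*The constants depend only on $M,m_0,s,d,L$ and the wavelet basis. The lower bound holds already over the densities in $\mathcal F$ with values in $[1/2,3/2]$.*

**Proof.** The upper bound is Theorem 5.1. For the lower bound, fix a nonzero smooth function $\omega$ with compact support in $(0,1)$, $\int\omega=0$ and $|\omega|\le1$. For an integer $K\ge1$ and $\sigma\in\{\pm1\}^K$, put

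$$v_\sigma(x)=\sum_{i=1}^K\sigma_i\,\omega(Kx-i+1).$$

Then $\|v_\sigma\|_{(s)}\le CK^s$ and $\|v_\sigma^{(d)}\|_2=K^d\|\omega^{(d)}\|_2$. For a small constant $a>0$, consider the densities

$$h_k=1+\kappa a\theta_kv_\sigma,\qquad1\le k\le M.\tag{6.6}$$

If $|\theta|\le1$ and $|\theta|K^s\le17^s$, they belong to $\mathcal F$ and take values in $[1/2,3/2]$.

A sample from (6.6) can be generated from the coin sample $\mathbb P_{a\theta}$ by replacing each sign $\pm1$ with an independent draw from $1\pm v_\sigma$. This operation does not increase divergences. It maps $\mathbb P_0$ to the uniform law for every $\sigma$.

First let $\theta,\theta'$ be admissible in the definition of $\alpha$. Take $K=\lceil(|\theta|\vee|\theta'|)^{-1/s}\rceil$ and fix $\sigma$. By (3.1) and (6.4), the two corresponding sample laws have divergence at most $Ca^2$. The vectors of derivatives are at distance at least $ca|\theta-\theta'|K^d$. Le Cam's two-point inequality ([19], Chapter 2), followed by a supremum over the pair, gives $\mathcal R\ge c\alpha^2$.

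Next let $\theta$ attain $\beta$, and take $K=\lceil16\beta^{-1/s}\rceil$. The Varshamov–Gilbert lemma provides at least $2^{K/8}$ sign vectors at mutual Hamming distance at least $K/8$. The corresponding vectors of derivatives are separated by $ca\beta K^d\ge ca\beta^{1-d/s}$. By (6.5), each sample law has divergence at most

$$Ca^2D(\theta,0)^2\le Ca^2K$$

from the uniform law. For small $a$, Fano's inequality shows that every rule for identifying $\sigma$ has maximal error probability at least $1/4$. Hence $\mathcal R\ge c\beta^{2(1-d/s)}$. □

**Remark 6.1.** Let $\alpha_0$ be the value of $\alpha$ for $d=0$. Since $|\theta|\vee|\theta'|\ge|\theta-\theta'|/2$,

$$\alpha_0\le\alpha\le2\alpha_0^{1-d/s}.\tag{6.7}$$

Multiplying a vector that attains $\beta$ by $\beta^{1/(2s)}$ and using (3.1) gives $\alpha_0\ge\beta^{1+1/(2s)}$. Thus, along any sequence of our designs with $M$ and $m_0$ fixed, $\mathcal R\to0$ if and only if $\alpha_0\to0$. This criterion replaces linear independence of the proportions.

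## 7. Explicit Rates

Let $\mathbf w_{gj}=(P(I_{gj}=k))_{k\le M}$, and let $\lambda$ be the smallest eigenvalue of $\Gamma=\sum_{g,j}\mathbf w_{gj}\mathbf w_{gj}^{\top}$. Then $\|\mu_1(\theta)\|^2=\theta^\top\Gamma\theta$. Call an estimator *linear* if it is a sum of $L_2$-valued functions of single observations. Let $Q$ be the number of small clusters with $m_g\ge2$, plus the sum of $(m_g/n_g)^2$ over urn clusters with $m_g\ge2$.

**Corollary 7.1.** *For every design of Section 3, the minimax risk over linear estimators has the order $(1+\lambda)^{-2(s-d)/(2s+1)}$. The risk $\mathcal R$ has the same order if $Q\le(1+\lambda)^{(4s+1)/(2s+1)}$, and in particular if the labels are independent.*

**Proof.** For bounded $\lambda$, a constant estimator gives the upper bound. Otherwise estimate $\theta(u)$ by $\Gamma^{-1}\sum_{g,j}\mathbf w_{gj}u(X_{gj})$ for $u$ in an orthonormal basis of $V_J$, and differentiate the resulting expansion. These are the weights of [15, 16]. The estimates are unbiased, with variances at most $C/\lambda$ by the covariance bound in Lemma 5.1. The risk is at most $C(K^{2d+1}/\lambda+K^{-2(s-d)})$, and we take $K\asymp\lambda^{1/(2s+1)}$.

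Let $\theta$ be an eigenvector for $\lambda$ with $|\theta|=t=(1+\lambda)^{-s/(2s+1)}$. Under the condition on $Q$,

$$D(\theta,0)^2\le C(\lambda t^2+Qt^4)\le Ct^{-1/s}.$$

By (3.1), $\beta\ge ct$, and Theorem 6.1 gives the lower bound on $\mathcal R$.

Finally, consider a linear estimator under any design, with densities taking values in $[1/2,3/2]$. Its bias is the same as under independent labels with the same marginals. Its variance is at least its mean conditional variance given the labels. Each $h_k$ is at least a third of each marginal density, so this is at least a third of the variance under independent labels. The lower bound for $Q=0$ therefore applies. □

**Corollary 7.2.** *Suppose that the design consists of $G$ small clusters with one common label law, whose moment functions are $\mu_A$. If $\theta\mapsto(\mu_A(\theta))_A$ is not injective on $\mathbb R^M$, then $\mathcal R$ stays bounded away from zero. Otherwise, let $r_0$ be the least $r$ for which the $\mu_A$ with $|A|\le r$ have no common real zero other than $0$. Then, for $d=0$,*

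$$\sqrt{\mathcal R}\asymp G^{-\gamma}+G^{-s/(2r_0s+1)},$$

*where $\gamma>0$ is rational and depends only on the label law. Constants may depend on that law.*

**Proof.** By homogeneity, a failure of injectivity can be scaled into the unit cube, and then $\alpha\ge c$.

In the injective case, $\alpha_0$ is a positive semialgebraic function of $1/G$, and it tends to zero by compactness. Such a function has a Puiseux expansion, so $\alpha_0\asymp G^{-\gamma}$ with $\gamma>0$ rational. Compactness and homogeneity give $D(\theta,0)^2\ge cG|\theta|^{2r_0}$ for $|\theta|\le1$. The reverse inequality holds along a nonzero common zero of the moment functions of degree below $r_0$. Hence $\beta\asymp G^{-s/(2r_0s+1)}$. □

**Remark 7.1.** Let $M=2$ and let $m\ge3$ be odd. In each of $G$ clusters of size $m$, let the labels be uniform among the configurations with an even number of twos. Any $m-1$ observations of a cluster are then i.i.d. from $(h_1+h_2)/2$.

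For $\theta=(a+t,a-t)$, the moment functions are $a,a^2,\dots,a^{m-1}$ and $a^m+t^m$. Thus $r_0=m$ and $\alpha_0\le CG^{-1/(2m)}\le C\beta$. By (6.7),

$$\sqrt{\mathcal R}\asymp G^{-(s-d)/(2ms+1)}.$$

**Corollary 7.3.** *Fix proportions $w_1,\dots,w_M$. Suppose that each of $G$ clusters consists of $m\ge2M-1$ draws from an urn of size $n$ with these proportions. If the $2^M$ subset sums of the $w_k$ are distinct, then*

$$\sqrt{\mathcal R}\asymp\epsilon^{1-d/s},\qquad\epsilon=\min\Big\{1,\ \frac n{\sqrt m}\,(Gn^2)^{-1/(4M-2)}\Big\}.$$

*The constants may depend on $w$, but not on $G$, $m$ or $n$. If two subset sums coincide, then $\mathcal R\ge c$.*

The exponent $1/(4M-2)$ is familiar from parametric mixtures [9, 21]. Subset sums of known masses, and pairs with matching moments, are used for a different problem by Yu and Liu [22].

**Proof.** If two different subsets have equal sums, their indicator vectors are at $D$-distance zero, and $\alpha\ge1$. Assume that the sums are distinct.

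For the upper bound we use polynomial interpolation, following Wu and Yang [21]. Let $|\theta|,|\theta'|\le1$ and $|\theta_k-\theta_k'|=|\theta-\theta'|=\delta>0$. Between $\theta_k$ and $\theta_k'$ there is an open interval of length at least $\delta/(2M)$ containing no coordinate of either vector.

Let $q$ be the interpolating polynomial that equals one at the coordinates to the left of this interval and zero at those to its right. It has degree at most $2M-1$. Divided differences of positive order at consecutive nodes vanish unless the nodes straddle the interval. By induction, those of order $i$ are at most $(4M/\delta)^i$ in modulus. The coefficients of $q$ are therefore at most $C\delta^{-(2M-1)}$.

The number $\sum_lw_l(q(\theta_l)-q(\theta'_l))$ is the difference of the sums over two different subsets. It follows that

$$D(\theta,\theta')^2\ge cGn^2(\tau\delta)^{4M-2},$$

and so $\alpha_0\le C\epsilon$. The terms of degree two give $D(\theta,0)^2\ge cGn^2\tau^{4M-2}|\theta|^4$. Since $s/(4s+1)>1/6\ge1/(4M-2)$, we also have $\beta\le C\epsilon$. Now apply (6.7).

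For the lower bound, it suffices to find $x\ne x'$ in $[0,1]^M$ such that

$$\sum_kw_kx_k^r=\sum_kw_kx_k'^{\,r},\qquad1\le r\le2M-2.\tag{7.1}$$

Indeed, $D(\epsilon x,\epsilon x')\le1$ then gives $\alpha\ge c\epsilon^{1-d/s}$.

Order the proportions so that $0<w_1<\dots<w_M$. For nodes $0=z_1<\dots<z_{2M}=1$, put

$$x_k=z_{2k-1},\qquad x'_{k+1}=z_{2k}\quad(k<M),\qquad x'_1=z_{2M}.$$

On the $2M-1$ successive intervals, the difference of the two distribution functions takes the values $w_1,\ w_1-w_2,\ w_1,\ w_1-w_3,\dots,w_1$. These alternate in sign. Condition (7.1) says that this step function is orthogonal to the polynomials of degree at most $2M-3$.

We show that suitable nodes exist for every vector of heights with this sign pattern. Recall that a nonzero function with this orthogonality has at least $2M-2$ sign changes. The set of height vectors for which nodes exist has three properties.

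- It is nonempty. For any fixed nodes, the $2M-2$ linear equations in the $2M-1$ heights have a nonzero solution, which must alternate.
- It is open. The Jacobian with respect to the interior nodes is a Vandermonde matrix times the diagonal matrix of the nonzero jumps, so the implicit function theorem applies.
- It is closed in the open orthant with this sign pattern. If nodes merged in a limit, the limiting step function would be nonzero and have too few sign changes.

The orthant is connected, and this proves (7.1). □

The last corollary describes the passage from constant to varying proportions.

**Corollary 7.4.** *Let $M=2$. Suppose that all clusters are urn clusters with $m_g=n_g$ and $\delta\le w_{g1}\le1-\delta$ for a fixed $\delta>0$. Put $N=\sum_gn_g$, $\bar w=N^{-1}\sum_gn_{g1}$ and*

$$B_1=\sum_gn_g(w_{g1}-\bar w)^2,\qquad B_3=\sum_g\frac{(1-2w_{g1})^2}{n_g}.$$

*Then, with constants depending also on $\delta$,*

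$$\sqrt{\mathcal R}\asymp\Big[\min\big\{1,B_1^{-1/2},B_3^{-1/6}\big\}+\min\big\{B_1^{-s/(2s+1)},G^{-s/(4s+1)}\big\}\Big]^{1-d/s}.$$

**Proof.** Put $a=\bar w\theta_1+(1-\bar w)\theta_2$ and $t=\theta_1-\theta_2$. In an urn with proportion $w$, the values $\theta_k$ have mean $a+(w-\bar w)t$, variance $w(1-w)t^2$ and third central moment $w(1-w)(1-2w)t^3$.

In $D^2$, the squared differences of the first three raw moments have the decreasing weights $n_g$, $1$ and $1/n_g$. On the unit cube we may therefore pass to these three quantities at the cost of constants:

$$D^2\asymp N(a-a')^2+B_1(t-t')^2+G(t^2-t'^2)^2+B_3(t^3-t'^3)^2 .$$

An urn of size two has no third moment function, and it contributes zero to $B_3$.

Now $|t^3-t'^3|\ge|t-t'|^3/4$ and $N\ge\max(B_1,B_3,G)$. Hence $\alpha_0$ is at most a constant times the first minimum. The choice $a=a'=0$, $t'=-t$ shows that $\alpha$ has the order of this minimum raised to the power $1-d/s$.

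Similarly, $D(\theta,0)^2\ge c(B_1|\theta|^2+G|\theta|^4)$, with the reverse inequality when $a=0$. Thus $\beta$ has the order of the second minimum. □

**Remark 7.2.** In Corollary 7.4 we have $\lambda\asymp B_1$. If $1+B_3^{1/3}\le B_1\le G^{2s/(4s+1)}$, the densities can be estimated at the rate $B_1^{-1/2}$, whereas linear estimators attain only $B_1^{-s/(2s+1)}$. In this range the dependence within groups reveals the shape of $h_1-h_2$, and the variation of the proportions is needed only to determine its sign.

**Remark 7.3.** The estimator uses $s$ and $L$, and we make no claim about its computational cost. Adaptation, a growing number of components, and unbounded clusters other than urn samples are not covered by these results.
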